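# A Rate-Optimal Sampling Allocation for Convex Belief Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of a simulation budget over a continuous decision space when the expected cost is convex but otherwise unknown. An error is the selection of a solution whose cost exceeds the minimum by more than $\delta$. On every convex body in $\mathbb R^d$, we show that the best large deviations exponent that a sequential policy can guarantee is $\delta^2/(\sigma^2d^2)$, up to universal constants, where $\sigma^2$ is the noise variance. There is no logarithmic factor, and no dependence on the smoothness of the objective, its Lipschitz constant, or the shape of the domain. The allocation that achieves this rate is built from the ground state of a Schrödinger operator. We also give a guarantee for finite budgets.

**Keywords:** optimal learning • simulation optimization • convex optimization • large deviations

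## 1. Introduction

Suppose that a simulation run at the point $x$ returns

$$y=f(x)+\varepsilon, \tag{1}$$

where $x$ lies in a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent across runs. The expected cost $f$ belongs to the class $\mathcal F$ of convex Lipschitz functions on $\mathcal X$. No bound on its Lipschitz constant is known. After $n$ runs we select a point $\hat x_n$, and we make an error if $f(\hat x_n)>\min f+\delta$. We ask how fast the probability of error can vanish, and where one should sample to achieve this.

For a finite set of alternatives, Glynn and Juneja (2004) used large deviations theory to compute the error exponent of a static allocation and to optimize it. Zhou and Ryzhov (2023) brought this approach to a continuous space by assuming that $f$ is linear. They found that one should sample an orthonormal basis, which gives exponents of order $\delta^2/(\sigma^2d)$, and they suggested looking at other classes of continuous problems.

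Two difficulties arise in doing so. The first is that a continuous problem without global structure suffers from the curse of dimensionality (see, e.g., Du and Hong 2026). The second is that an optimal allocation depends on the unknown objective, and a policy that learns the allocation need not inherit its exponent (Komiyama et al. 2022, Goldberger 2026, Li and Wan 2026). With $k$ alternatives, the unavoidable loss is a factor of order $\log k$ (Degenne 2023), so passing to a fine discretization does not solve the problem.

Convexity is a natural replacement for linearity, and the simulation literature has used it for screening (Eckman et al. 2022) and for discrete optimization (Zhang et al. 2023). The strongest guarantees for (1) come from the literature on convex bandits, beginning with Agarwal et al. (2013). Up to logarithmic factors, which involve the confidence level, the method of Carpentier (2024) uses $d^4/\delta^2$ samples. The second-order methods of Lattimore and György (2023) and Fokkema et al. (2024) use between $d^3/\delta^2$ and $d^{3.5}/\delta^2$.

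The work closest to ours concerns *exploratory distributions* (Bubeck and Eldan 2018). These are sampling laws that distinguish a given convex function from those with a substantially lower minimum. The construction of Lattimore (2020), the best that we know of, corresponds to an exponent of order $d^{-4}$. Bakhtiari et al. (2025) showed that no construction can do better than $d^{-2}$. Both statements hold up to logarithmic factors.

In this paper, we close that gap and determine the order of the optimal exponent. For every $d$, $\mathcal X$, $\delta$ and $\sigma$,

$$\frac1{2\sigma^2}\Big(\frac{\delta}{400d}\Big)^2\le\ \sup_{\text{policies}}\ \inf_{f\in\mathcal F}\ \liminf_{n\to\infty}-\frac1n\log \mathbb P_f(\text{error})\ \le\frac1{2\sigma^2}\Big(\frac{35\delta}{d}\Big)^2. \tag{2}$$

Thus, replacing a linear belief on a ball by an arbitrary convex one costs a single factor of $d$. The same order is optimal for a static allocation that knows $f$, whenever $f$ has a nondegenerate interior minimum and $\delta$ is small. At such objectives, learning the allocation costs only a universal constant, in contrast with the finite setting.

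The main step is a new allocation (Theorem 2). We balance the expected cost of a sampling density against the determinant of its Fisher information. The resulting density is the square of a Schrödinger ground state. It carries equal information about all directions, and in this sense it takes the place of the orthonormal basis. Throughout, "rate-optimal" means optimal up to a universal constant. We have not optimized the constants, and we do not claim that our policies are computationally efficient.

## 2. Large Deviations in Convex Simulation Optimization

### 2.1. Error Exponents and Sampling Allocations

Write $\operatorname{gap}_f(x)=f(x)-\min_{\mathcal X}f$. For each budget $n$, a policy $\mathcal P$ specifies a possibly randomized rule for choosing each $x_i$ from the earlier observations, together with a final selection $\hat x_n$. Its exponent at $f$ is

$$I_{\mathcal P}(f)=\liminf_{n\to\infty}-\frac1n\log\mathbb P_f\big(\operatorname{gap}_f(\hat x_n)>\delta\big).$$

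An *allocation* is a probability measure $\xi$ on $\mathcal X$, and we let $\|h\|_\xi^2=\int h^2\,d\xi$. If $n$ runs are spread according to $\xi$, the Kullback-Leibler divergence between the data under $f$ and under $g$ is $n\|g-f\|_\xi^2/(2\sigma^2)$. Given a minimizer $x^*$ of $f$, the static allocation problem is

$$R^*(f)=\sup_\xi\ \inf\big\{\|g-f\|_\xi^2:\ g\in\mathcal F,\ \operatorname{gap}_g(x^*)>\delta\big\}. \tag{3}$$

The inner problem finds the cheapest deviation under which $x^*$ appears unacceptable. For linear functions $f(x)=\beta^\top x$ and $g(x)=b^\top x$, its objective is the quadratic form $(b-\beta)^\top(\int xx^\top d\xi)(b-\beta)$ studied by Zhou and Ryzhov (2023).

### 2.2. Upper Bounds on the Rate

Call $f\in\mathcal F$ *regular* if it has an interior minimizer, near which it is twice continuously differentiable with positive definite Hessian. The perturbations in the next proof are essentially those of Bakhtiari et al. (2025). A direct moment calculation removes the logarithmic factors.

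**Proposition 1.** *Let $f$ be regular and let $\delta$ be sufficiently small. For every allocation $\xi$, there exists $g\in\mathcal F$ with $\|g-f\|_\xi\le35\delta/d$ such that no $x$ satisfies both $\operatorname{gap}_f(x)\le\delta$ and $\operatorname{gap}_g(x)\le\delta$. In particular, $R^*(f)\le(35\delta/d)^2$.*

**Proof.** Subtract a constant and change coordinates affinely so that $\min f=f(0)=0$ and
$$I\preceq\nabla^2f\preceq\Big(1+\frac1{8d}\Big)I$$
on an open ball $\mathcal B\subset\mathcal X$ centered at $0$. Put $r=\sqrt{2\delta}$, $\rho=2r\sqrt d$ and $\gamma=r/\sqrt d$. Take $\delta$ so small that the radius of $\mathcal B$ exceeds $2\rho+\gamma$. For a unit vector $a$, define

$$\chi_a(x)=\tfrac12\big(\rho+\gamma-\|x-\rho a\|\big)_+^2,\qquad g_a=f-\chi_a .$$

The function $\kappa(t)=\frac12t^2-\frac12(\rho+\gamma-t)_+^2$ has derivative $\max\{t,\rho+\gamma\}$, so it is convex and increasing. Hence
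$$g_a(x)=\big[f(x)-\tfrac12\|x-\rho a\|^2\big]+\kappa(\|x-\rho a\|)$$
is convex on $\mathcal B$. It equals $f$ outside a compact subset of $\mathcal B$, so it is locally convex on $\mathcal X$. Therefore $g_a\in\mathcal F$.

If $f(x)\le\delta$, then $\|x\|\le r$, and
$$g_a(x)\ge\tfrac12\|x\|^2-\tfrac12(\gamma+\|x\|)^2\ge-r^2-\tfrac12\gamma^2.$$
On the other hand,
$$g_a(\rho a)\le\frac{\rho^2}{16d}-\gamma\rho-\tfrac12\gamma^2=-\tfrac74r^2-\tfrac12\gamma^2.$$
Thus $\operatorname{gap}_{g_a}(x)\ge\frac34r^2>\delta$.

It remains to choose $a$. Fix $x\ne0$ and let $\omega=a^\top x/\|x\|$. The distance from $\rho a$ to the ray through $x$ is $\rho\sqrt{1-\omega_+^2}\ge\rho(1-\omega_+^2)$. Consequently,
$$\chi_a(x)\le\tfrac12(\gamma+\rho\omega_+^2)^2=\frac\delta d\,(1+2d\omega_+^2)^2 .$$
At $x=0$ we have $\chi_a(0)=\delta/d$. Now let $a$ be uniform on the sphere. Then $\omega$ is symmetric and $\mathbb E(d\omega^2)^k\le(2k-1)!!$, so
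$$\mathbb E(1+2d\omega_+^2)^4\le1+\tfrac12(8+72+480+1680)<35^2.$$
Integrating over $\xi$ shows that some $a$ satisfies $\|\chi_a\|_\xi\le35\delta/d$. Q.E.D.

A standard change of measure (Kaufmann et al. 2016) extends this bound to sequential policies.

**Theorem 1.** *For every $\delta>0$ and every policy $\mathcal P$, we have $\inf_{f\in\mathcal F}I_{\mathcal P}(f)\le\frac1{2\sigma^2}(35\delta/d)^2$.*

**Proof.** Let $f(x)=M\|x-x_0\|^2$, where $x_0$ is an interior point. For large $M$, the conclusion of Proposition 1 holds for $f$ at the given $\delta$. To see this, apply the proposition to $f/M$ with tolerance $\delta/M$ and multiply by $M$.

We may assume that $I_{\mathcal P}(f)>0$. Then the events $E_n=\{\operatorname{gap}_f(\hat x_n)\le\delta\}$ satisfy $\mathbb P_f(E_n)\to1$. Let $\xi_n$ be the expectation, under $f$, of the empirical distribution of $x_1,\dots,x_n$. Along a subsequence, $\xi_n$ converges weakly to some $\xi$. Choose $g$ for this $\xi$ by Proposition 1. The chain rule for divergence and the data processing inequality give
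$$\frac n{2\sigma^2}\|g-f\|^2_{\xi_n}\ge\mathbb P_f(E_n)\log\frac1{\mathbb P_g(E_n)}-\log2 .$$
Under $g$, the event $E_n$ implies an error. Dividing by $n$ and passing to the limit along the subsequence yields $I_{\mathcal P}(g)\le\|g-f\|_\xi^2/(2\sigma^2)$. Q.E.D.

The proof also shows that sequential sampling is necessary. If the design is fixed in advance, then $\xi$ does not depend on $f$, and we can choose $x_0$ with $\xi(\{x_0\})=0$. As $M\to\infty$, the difference $g-f$ stays bounded by $9d\delta$ while its support shrinks to $x_0$. The worst-case exponent of any such design is therefore zero.

## 3. Solving for a Rate-Optimal Allocation

We now show that $R^*(f)\ge(\delta/100d)^2$ for every $f\in\mathcal F$. A convex function lies above any weighted average of its tangent planes, and integration by parts expresses such an average through function values. Related averages underlie the estimators of Bubeck et al. (2021) and Lattimore and György (2023). We need a single sampling density with the following property: for every direction, some bounded weight makes the average slope in that direction positive by a margin that survives small changes in the function.

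We first work on all of $\mathbb R^d$. Call $F:\mathbb R^d\to\mathbb R$ *admissible* if it is convex and infinitely differentiable, each of its derivatives of order at least two is bounded, and $F(x)\ge\alpha\|x\|^2$ for some $\alpha>0$. For a smooth function $H$, write
$$\tilde H(x)=\int_0^1H(sx)\,ds.$$
If $H$ is convex, then so is $\tilde H$, and

$$x^\top\nabla\tilde H(x)=H(x)-\tilde H(x),\qquad 2\tilde H(x)\le H(0)+H(x). \tag{4}$$

If $F$ is admissible, so is $\tilde F$, with $\alpha/3$ in place of $\alpha$.

We use one standard fact. For admissible $F$ and positive definite $A$, the minimum

$$\lambda(A)=\min\Big\{\int\big(\nabla u^\top A\nabla u+\tilde Fu^2\big)\,dx:\ u\in H^1(\mathbb R^d),\ \int u^2dx=1\Big\} \tag{5}$$

is attained by a strictly positive Schwartz function, the *ground state*, which solves $-\nabla\cdot(A\nabla u)+\tilde Fu=\lambda(A)u$. Existence, positivity and exponential decay are in Reed and Simon (1978, sections XIII.12 and XIII.14). Interior elliptic estimates give smoothness and the same decay for the derivatives.

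The link between ground states and densities of small Fisher information is classical (e.g., Bickel 1981). Optimizing an eigenvalue over linear images is also a known device in spectral geometry (Bucur and Fragalà 2016). We combine these ideas as follows.

**Lemma 1.** *Let $F$ be admissible and $\tau>0$. After an invertible linear change of coordinates, there are a number $\lambda$ and a strictly positive Schwartz function $u$ with $\int u^2dx=1$ such that*

$$-\tau\Delta u+\tilde Fu=\lambda u,\qquad\int\nabla u\nabla u^\top dx=I,\qquad\int(F-\tilde F)u^2dx=2\tau d. \tag{6}$$

**Proof.** We minimize $\lambda(A)-\tau\log\det A$ over positive definite $A$. The function $\lambda(\cdot)$ is concave and finite, hence continuous. Work in an eigenbasis of $A$, with eigenvalues $a_i$. For a normalized ground state,
$$1=-2\int x_iu\,\partial_iu\,dx\le2\|x_iu\|_{L^2}\|\partial_iu\|_{L^2},$$
which gives $\lambda(A)\ge\sum_i\sqrt{\alpha a_i/3}$. The objective therefore tends to infinity when any $a_i$ tends to $0$ or $\infty$, so a minimizer $A$ exists.

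Let $u$ be its ground state, and let $J=\int\nabla u\nabla u^\top dx$. Because $u$ is feasible in (5) for every matrix, $A$ also minimizes $A'\mapsto\operatorname{tr}(A'J)-\tau\log\det A'$. Hence $J=\tau A^{-1}$. Substituting $x=(A/\tau)^{1/2}x'$ and renormalizing $u$ gives the first two relations in (6). Note that the operation $F\mapsto\tilde F$ commutes with this substitution.

In the new coordinates, the function $s^{-d/2}u(x/s)$ has objective value $\tau d/s^2+\int\tilde F(sx)u(x)^2dx$ in (5). This is smallest at $s=1$, so $\int x^\top\nabla\tilde F\,u^2dx=2\tau d$. The third relation now follows from (4). Q.E.D.

Let $X$ be a random vector with density $u^2$. The next lemma is the heart of the argument. Its weight is a bounded increasing function of the score of $X$.

**Lemma 2.** *For every unit vector $a$, there is a function $\phi$ with $0<\phi<\pi$ and $\mathbb E\phi(X)\ge\frac\pi2-\frac14$ such that*
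$$\mathbb E\big[\phi(X)\,\partial_a(\tilde F+k)(X)\big]\ge0$$
*for every smooth Lipschitz function $k$ with $\mathbb Ek(X)^2\le\tau^2/16$.*

**Proof.** We omit the argument $X$ inside expectations. Define
$$\zeta=-\frac{\partial_au}{u},\qquad\phi=\frac\pi2+\arctan\zeta .$$
Then $\mathbb E\zeta=0$, and $\mathbb E\zeta^2=1$ by (6). The inequality $|\arctan z-z|\le z^2/4$ gives the bound on $\mathbb E\phi$.

The vector field $u^2\nabla\zeta=\partial_au\,\nabla u-u\nabla\partial_au$ has Schwartz components. Differentiating $\tilde F=\lambda+\tau\Delta u/u$ in the direction $a$, we obtain

$$u^2\partial_a\tilde F=\tau\big(u\,\Delta\partial_au-\partial_au\,\Delta u\big)=-\tau\,\nabla\cdot(u^2\nabla\zeta). \tag{7}$$

Multiply (7) by $\phi(x)\psi(x/R)$ and integrate by parts, where $\psi$ is a smooth, compactly supported, radially nonincreasing cutoff equal to $1$ near the origin. Because $\phi$ is bounded, the term containing $\nabla\psi$ is $O(1/R)$. Letting $R\to\infty$, with dominated convergence on the left and monotone convergence on the right, yields

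$$\mathbb E[\phi\,\partial_a\tilde F]=\tau S,\qquad\text{where}\quad S=\mathbb E\,\frac{\|\nabla\zeta\|^2}{1+\zeta^2}<\infty . \tag{8}$$

Next,
$$\mathbb E\,\partial_a\zeta=\int\big((\partial_au)^2-u\,\partial_a^2u\big)dx=2.$$
By the Cauchy-Schwarz inequality, $4\le S\cdot\mathbb E(1+\zeta^2)=2S$. Hence $S\ge2$.

Finally, $\partial_a(\phi u^2)=(\partial_a\phi-2\zeta\phi)u^2$, where $\mathbb E(\partial_a\phi)^2\le S$ and $\mathbb E(2\zeta\phi)^2\le4\pi^2$. Thus $k\phi u^2$ and its derivative in the direction $a$ are integrable, and integration by parts gives
$$\big|\mathbb E[\phi\,\partial_ak]\big|=\big|\mathbb E[k(\partial_a\phi-2\zeta\phi)]\big|\le\frac\tau4\big(\sqrt S+2\pi\big).$$
For $S\ge2$, the right-hand side is less than $\tau S$. Combining this with (8) completes the proof. Q.E.D.

Let $U$ be uniform on $[0,1]$ and independent of $X$. Our allocation samples each of $0$, $UX$ and $X$ with probability one third:

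$$\xi=\tfrac13\big(\operatorname{Law}(0)+\operatorname{Law}(UX)+\operatorname{Law}(X)\big). \tag{9}$$

For example, if $F(x)=\frac12x^\top Hx$, then $X\sim\mathcal N(0,6\tau H^{-1})$ in the original coordinates.

**Proposition 2.** *Let $F$ be admissible with $F(0)\le\tau/4$, and let $\xi$ be given by (9). Then $\int F\,d\xi\le3\tau d$. Moreover, if $h$ is smooth and Lipschitz, $G=F+h$ is convex, and $\|h\|_\xi\le\tau/7$, then*
$$G(0)-G(z)\le14\tau d\qquad\text{for all }z\in\mathbb R^d.$$

**Proof.** The statement is invariant under linear changes of coordinates, so we may use those of Lemma 1. By (4) and (6),
$$\mathbb E\tilde F(X)\le F(0)+2\tau d,\qquad\mathbb EF(X)\le F(0)+4\tau d.$$
Because $\mathbb EF(UX)=\mathbb E\tilde F(X)$, it follows that $\int F\,d\xi\le F(0)+2\tau d\le3\tau d$.

Let $h_0,h_1,h_2$ be the root mean squares of $h(0)$, $h(UX)$ and $h(X)$. Then $h_0^2+h_1^2+h_2^2\le3\tau^2/49$. Jensen's inequality gives $\mathbb E\tilde h(X)^2\le h_1^2<\tau^2/16$, so Lemma 2 applies with $k=\tilde h$.

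Define
$$D(x)=\tilde G(0)-\tilde G(x)+x^\top\nabla\tilde G(x).$$
Convexity of $\tilde G$ gives $D\ge0$, and (4) gives $D=G(0)-2\tilde G+G$. Using (6), $\tilde F\ge0$ and the Cauchy-Schwarz inequality, we obtain

$$\mathbb ED(X)\le F(0)+2\tau d+h_0+2h_1+h_2\le\frac\tau4+2\tau d+\frac{\sqrt{18}}7\tau\le2.9\,\tau d. \tag{10}$$

Fix $z\ne0$, let $a=z/\|z\|$, and take $\phi$ from Lemma 2. The tangent plane of $\tilde G$ at $x$ gives
$$\tilde G(z)\ge G(0)-D(x)+\|z\|\,\partial_a\tilde G(x).$$
Multiply by $\phi(x)$ and integrate against $u^2$. The last term has a nonnegative integral by Lemma 2, so
$$G(0)-\tilde G(z)\le\frac{\mathbb E[\phi D]}{\mathbb E\phi}\le\frac{\pi}{\pi/2-1/4}\,\mathbb ED\le2.4\cdot2.9\,\tau d<7\tau d .$$
By (4), $G(0)-G(z)\le2(G(0)-\tilde G(z))$, and the result follows. Q.E.D.

None of these constants depends on the steepness or smoothness of $F$. We can therefore handle constraints and nonsmooth objectives by passing to a limit.

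**Theorem 2.** *Let $f\in\mathcal F$, let $x^*$ minimize $f$, and let $\delta>0$. There is an allocation $\xi$ on $\mathcal X$ with $\int\operatorname{gap}_f\,d\xi\le\delta$ such that, for every $g\in\mathcal F$,*
$$\operatorname{gap}_g(x^*)>\delta\quad\Longrightarrow\quad\|g-f\|_\xi\ge\frac{\delta}{100d}.$$
*In particular, $R^*(f)\ge(\delta/100d)^2$.*

**Proof.** Assume that $x^*=0$ and $f(0)=0$, and put $\tau=\delta/(14d)$. A function $g\in\mathcal F$ with Lipschitz constant $L_g$ has the convex, $L_g$-Lipschitz extension
$$\bar g(x)=\min_{z\in\mathcal X}\{g(z)+L_g\|x-z\|\}.$$
Note that $\bar f\ge0$. Let $\varrho(x)$ be the distance from $x$ to $\mathcal X$, and let $\kappa_j$ be a smooth symmetric probability density supported in the ball of radius $1/j$. Define
$$F_j=(\bar f+j\varrho^2)*\kappa_j+\|x\|^2/j .$$
Each $F_j$ is admissible, because $\bar f$ and $\nabla\varrho^2$ are Lipschitz. Also $F_j\to f$ pointwise on $\mathcal X$, so $F_j(0)\le\tau/4$ for large $j$.

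Let $\xi_j$ be the measure that Proposition 2 assigns to $F_j$. Jensen's inequality gives $F_j\ge\bar f+j\varrho^2$, whence

$$\int\bar f\,d\xi_j\le3\tau d,\qquad\|\varrho\|_{\xi_j}^2\le3\tau d/j . \tag{11}$$

Let $\xi_j'$ be the image of $\xi_j$ under projection onto $\mathcal X$, and let $\xi$ be the weak limit of a subsequence of $\xi_j'$. This choice does not involve $g$. By (11), $\int f\,d\xi\le3\tau d\le\delta$.

Now suppose that $\operatorname{gap}_g(0)>\delta$, and let $h_j=(\bar g-\bar f)*\kappa_j$. This function is smooth and Lipschitz. The sum $G_j=F_j+h_j$ is convex and converges to $g$ pointwise on $\mathcal X$. For large $j$ we thus have $G_j(0)-\inf G_j>14\tau d$, and Proposition 2 forces $\|h_j\|_{\xi_j}>\tau/7$. Moreover,
$$\big|\,\|h_j\|_{\xi_j}-\|g-f\|_{\xi_j'}\big|\le(L_f+L_g)\big(1/j+\|\varrho\|_{\xi_j}\big)\to0 .$$
Hence $\|g-f\|_\xi\ge\tau/7=\delta/(98d)$. Q.E.D.

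Together with Proposition 1, this solves (3) up to a universal constant for every regular $f$ and small $\delta$. The bound on $\int\operatorname{gap}_f\,d\xi$ is not needed below. It shows that $\xi$ samples good solutions on average, as is required of exploratory distributions.

For sequential use, we need a version that also controls large gaps.

**Corollary 1.** *Let $f\in\mathcal F$, let $x^*$ minimize $f$, and let $\gamma>0$. There is an allocation $\xi$ such that*

$$\operatorname{gap}_g(x^*)\le\gamma+\frac{(200d)^2}{\gamma}\|g-f\|_\xi^2\qquad\text{for all }g\in\mathcal F. \tag{12}$$

*Consequently, any random function $G$ taking finitely many values in $\mathcal F$ satisfies*

$$\min_x\mathbb EG(x)-\mathbb E\min_xG(x)\le400\,d\,\max_x\sqrt{\operatorname{Var}G(x)}. \tag{13}$$

**Proof.** Let $\xi_j$ be the allocation of Theorem 2 for the tolerance $2^j\gamma$, and let $\xi=\sum_{j\ge0}2^{-j-1}\xi_j$. If $2^j\gamma<\operatorname{gap}_g(x^*)\le2^{j+1}\gamma$, then
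$$\|g-f\|_\xi^2\ge\frac{2^{j-1}\gamma^2}{(100d)^2}\ge\frac{\gamma\operatorname{gap}_g(x^*)}{(200d)^2}.$$
This proves (12). For (13), take $f=\mathbb EG$ and $g=G$ in (12), take expectations, and minimize over $\gamma$. Q.E.D.

## 4. Sequential Implementation

Section 4.1 describes a policy that learns the allocation, and Section 4.2 shows that it attains the lower bound in (2). Section 4.3 treats finite budgets. The methods of this section are adapted from online learning; the new input is Corollary 1.

### 4.1. Description of the Algorithm

The policy follows the estimation-to-decisions scheme of Foster et al. (2021), with projected gradient descent (Zinkevich 2003) as the estimator. It implements each allocation deterministically in a batch, so that the exponent does not depend on the range of $f$.

For an integer $L\ge3$, we use the following objects.

- $\mathcal F_L$ is the set of $L$-Lipschitz functions $g\in\mathcal F$ with $|g|\le L$.
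- $\mathcal G\subset\mathcal X$ is a grid of $N$ points such that every point of $\mathcal X$ is within $L^{-2}$ of $\mathcal G$.
- $\Theta\subset\mathbb R^N$ is the compact convex set of restrictions of $\mathcal F_L$ to $\mathcal G$.
- $\mathcal L\subset\mathcal F_L$ is a finite list such that every $\theta\in\Theta$ is uniformly within $1/L$, on $\mathcal G$, of some member.

For each member of $\mathcal L$, fix a minimizer and an allocation satisfying (12) with $\gamma=\delta/2$. Set $m=LN$, $\eta=1/(Lm)$ and $T=\lfloor n/(m+N)\rfloor$. We let $L\to\infty$ with $n$, slowly enough that $L^4N^2/n\to0$.

**Algorithm 1** (Sequential Implementation of the Ground State Allocation)

*Step 0:* Set $t=1$ and $\theta_1=0$.

*Step 1:* Let $f_t$ be the first member of $\mathcal L$ within $1/L$ of $\theta_t$ on $\mathcal G$. Let $z_t$ and $\xi_t$ be its minimizer and its allocation. Move the mass of $\xi_t$ to nearest grid points, obtaining a distribution $p_t$ on $\mathcal G$.

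*Step 2:* Simulate each $x\in\mathcal G$ exactly $\lceil mp_t(x)\rceil$ times. Let $e_t(x)$ be the sum of the residuals $y-\theta_t(x)$ over these runs.

*Step 3:* Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t+\eta e_t$ onto $\Theta$. If $t<T$, increase $t$ by one and go to Step 1. Otherwise, select $\hat x_n=\frac1T\sum_{t\le T}z_t$.

The algorithm uses at most $n$ runs and does not need to know $\sigma$.

### 4.2. Convergence Rate

**Theorem 3.** *For every $f\in\mathcal F$, Algorithm 1 satisfies $I_{\mathcal P}(f)\ge\frac1{2\sigma^2}(\delta/400d)^2$.*

**Proof.** Take $n$ so large that $f\in\mathcal F_L$, and let $h_t=f-\theta_t\in\mathbb R^N$. For a run $i$ in batch $t$, put $b_i=h_t(x_i)$. For unused runs, put $b_i=0$. Define
$$Q=\sum_{i\le n}b_i^2,\qquad M=-\sum_{i\le n}b_i\varepsilon_i,\qquad W=\sum_{i\le n}\varepsilon_i^2 .$$
Then $\sum_th_t^\top e_t=Q-M$. No grid point is sampled more than $m$ times in a batch, so $\sum_t\|e_t\|^2\le2m(Q+W)$.

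Projection onto $\Theta$ does not increase the distance to $f$. Hence
$$\|h_{t+1}\|^2\le\|h_t\|^2-2\eta\,h_t^\top e_t+\eta^2\|e_t\|^2.$$
Summing over $t$ and using $\|h_1\|^2\le NL^2$, we obtain

$$Q-M\le\frac{L^4N^2}2+\frac{Q+W}L . \tag{14}$$

Fix $0<\rho<(\delta/400d)^2$. Each $b_i$ is bounded and is determined before $\varepsilon_i$ is drawn, so $\mathbb E\exp\{(M-Q/2)/\sigma^2\}=1$. Also $\mathbb E\exp\{W/(4\sigma^2)\}=2^{n/2}$. Markov's inequality gives

$$\mathbb P\Big(M-\frac Q2>\frac{n\rho}2\Big)\le e^{-n\rho/(2\sigma^2)},\qquad\mathbb P\big(W>n\sqrt L\big)\le2^{n/2}e^{-n\sqrt L/(4\sigma^2)} . \tag{15}$$

The second probability vanishes faster than any exponential in $n$.

Outside the two events in (15), inequality (14) gives $Q\le n(\rho+o(1))$, where the $o(1)$ term is deterministic. By Step 2, $Q\ge m\sum_t\|h_t\|_{p_t}^2$, and we have $mT/n\to1$. Because $f-f_t$ is $2L$-Lipschitz,
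$$\|f-f_t\|_{\xi_t}\le\|f-f_t\|_{p_t}+2/L\le\|h_t\|_{p_t}+3/L.$$
It follows that $\frac1T\sum_t\|f-f_t\|^2_{\xi_t}\le\rho+o(1)$.

Now apply (12), with $f_t$ as the reference function and the true objective in the role of $g$. By convexity,
$$\operatorname{gap}_f(\hat x_n)\le\frac1T\sum_t\operatorname{gap}_f(z_t)\le\frac\delta2+\frac{2(200d)^2}{\delta}\big(\rho+o(1)\big).$$
The right-hand side is less than $\delta$ for large $n$. Hence $I_{\mathcal P}(f)\ge\rho/(2\sigma^2)$, and we let $\rho$ increase to $(\delta/400d)^2$. Q.E.D.

Theorems 1 and 3 together prove (2).

### 4.3. Finite Budgets

Algorithm 1 may need a budget exponential in $d$ before its rate takes effect. When the range of $f$ is known, a different policy attains the same dependence on $d$ after a polynomial number of runs. The proof uses exploration by optimization (Lattimore and György 2021), in the Hellinger form developed by Foster et al. (2022).

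**Theorem 4.** *Let $0<\delta\le B$ and $s^2=\sigma^2+B^2/4$. There is a policy, depending on $B$ and $\sigma$, such that for every $n$ and every $f\in\mathcal F$ with values in $[0,B]$,*
$$\mathbb P_f\big(\operatorname{gap}_f(\hat x_n)>\delta\big)\le\Big(\frac{8B}\delta\Big)^{d/2}\exp\Big\{-\frac{n\delta^2}{(4000\,d\,s)^2}\Big\}.$$

**Proof.** *Comparison points.* The average of $\operatorname{vol}(\mathcal X\cap(2z-\mathcal X))$ over $z\in\mathcal X$ is $2^{-d}\operatorname{vol}\mathcal X$. We can therefore place the origin so that $C=\mathcal X\cap(-\mathcal X)$ has at least this volume. The origin is then an interior point.

Let $\vartheta=\delta/(2B)$ and $\mathcal X'=(1-\vartheta)\mathcal X$. Take a maximal set $\mathcal W\subset\mathcal X'$ for which the sets $w+\frac\vartheta2C$ are disjoint. These sets lie in $\mathcal X$, so $|\mathcal W|\le(8B/\delta)^d$. By maximality, $\mathcal W$ meets $(1-\vartheta)x^*+\vartheta C$ for any minimizer $x^*$ of $f$. Convexity then gives a point $w\in\mathcal W$ with $\operatorname{gap}_f(w)\le\delta/2$.

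Convex functions from $\mathcal X$ to $[0,B]$ have a common Lipschitz constant on $\mathcal X'$. Let $\mathcal K$ be the set of convex functions from $\mathcal X'$ to $[0,B]$ with this Lipschitz constant. It is convex and compact in the supremum norm.

*One step.* Let $\mu=\delta/(2000ds)^2$, and fix a distribution $q$ on $\mathcal W$. An *action* consists of two points $z,x\in\mathcal X'$ and a measurable family $q'(\cdot\mid y)$ of distributions on $\mathcal W$, uniformly bounded away from zero. Its loss is the continuous function on $\mathcal K\times\mathcal W$ given by

$$\ell(f,w)=\mu\Big(f(z)-f(w)-\frac\delta4\Big)+\mathbb E\sqrt{\frac{q(w)}{q'(w\mid f(x)+\varepsilon)}}-1 . \tag{16}$$

We claim that some finite mixture of actions has strictly negative loss everywhere. If not, the Hahn-Banach theorem separates the convex hull of the losses from the open cone of strictly negative functions. This gives a probability measure $\nu$ on $\mathcal K\times\mathcal W$ with $\int\ell\,d\nu\ge0$ for every action.

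Let $\nu_w$ be the marginal probability of $w$. When $\nu_w>0$, let $f_w\in\mathcal K$ be the conditional mean of $f$ given $w$. Put $\bar f=\sum_w\nu_wf_w$. Choose $z$ to minimize $\bar f$, and choose $x$ to maximize
$$v=\sum_w\nu_w\big(f_w(x)-\bar f(x)\big)^2.$$
Applying (13) on $\mathcal X'$ gives

$$\int\big(f(z)-f(w)\big)\,d\nu\le400d\sqrt v . \tag{17}$$

Let $p_w$ be the density of $y=f(x)+\varepsilon$ given $w$, and put $\bar p=\sum_w\nu_wp_w$ and $A_w=\int\sqrt{p_w\bar p}\,dy$. Under both densities, $(y-B/2)^2$ has mean at most $s^2$. The Cauchy-Schwarz inequality thus gives
$$|f_w(x)-\bar f(x)|=\Big|\int\Big(y-\frac B2\Big)(\sqrt{p_w}+\sqrt{\bar p})(\sqrt{p_w}-\sqrt{\bar p})\,dy\Big|\le2s\sqrt{2(1-A_w)}.$$
Hence $\sum_w\nu_wA_w^2\le\sum_w\nu_wA_w\le1-v/(8s^2)$.

Take $q'(w\mid y)=\nu_wp_w(y)/\bar p(y)$. The expectation in (16) then has $\nu$-average
$$\sum_w\sqrt{q(w)\nu_w}\,A_w\le\Big(\sum_w\nu_wA_w^2\Big)^{1/2}\le1-\frac v{16s^2}.$$
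Together with (17), this yields
$$\int\ell\,d\nu\le400\mu d\sqrt v-\frac v{16s^2}-\frac{\mu\delta}4\le(800\mu ds)^2-\frac{\mu\delta}4<0 .$$
Mixing $q'$ with a small amount of the uniform distribution produces a valid action and preserves the strict inequality. This contradiction proves the claim.

A mixture that works for $q$ also works in a neighborhood of $q$. Finitely many mixtures therefore suffice, and they can be selected measurably.

*The policy.* Start with $q_1$ uniform. At time $t$, take the mixture for $q_t$, and let $z_t$ be the mean of its points $z$. Draw $(x_t,q')$ from the mixture, observe $y_t$, and set $q_{t+1}=q'(\cdot\mid y_t)$. At the end, select $\hat x_n=\frac1n\sum_tz_t$.

Fix $w\in\mathcal W$ with $\operatorname{gap}_f(w)\le\delta/2$, and let $c_t=\mu(f(z_t)-f(w)-\delta/4)$. By the claim and the convexity of $f$, the conditional mean of $\sqrt{q_t(w)/q_{t+1}(w)}$ given the past is at most $1-c_t\le e^{-c_t}$. Therefore
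$$\mathbb E\Big[e^{\sum_tc_t}\sqrt{q_1(w)/q_{n+1}(w)}\Big]\le1,$$
and so $\mathbb Ee^{\sum_tc_t}\le\sqrt{|\mathcal W|}$. An error implies $f(\hat x_n)-f(w)>\delta/2$, and hence $\sum_tc_t>n\mu\delta/4$. Markov's inequality completes the proof. Q.E.D.

Thus, on any convex body, an error probability of $\alpha$ can be guaranteed with a budget of order
$$\frac{(\sigma^2+B^2)\,d^2}{\delta^2}\Big(d\log\frac{8B}\delta+\log\frac1\alpha\Big).$$

## 5. Conclusion

Convexity alone supports a large deviations theory of budget allocation on continuous decision spaces. The optimal exponent has order $\delta^2/(\sigma^2d^2)$ on every convex body. A sequential policy attains this order without knowing the objective, whereas no design fixed in advance guarantees any positive exponent. The role played by an orthonormal basis in the linear model is taken by a ground state density with isotropic Fisher information. It remains open to find the exact constant in (2), and to attain the optimal order with computation polynomial in $d$.
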